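# Constrained shortest paths with interacting resources under budgeted and probabilistic uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify constrained shortest path problems under uncertainty according to the way in which their resources interact. The network is acyclic and carries a fixed number of resources. Each resource is updated by additions and maxima, from its own previous value and possibly from those of the others. Running times refer to data written in unary.

When the arcs have arbitrary independent finite distributions, we prove a dichotomy. If the dependencies between distinct resources contain no cycle, a quasi-polynomial algorithm finds a path that fails with probability at most $(1+\delta)\epsilon$ and costs no more than any path failing with probability at most $\epsilon$. No resource limit is relaxed. Under the Exponential Time Hypothesis, polynomial time is impossible when $\epsilon$ is part of the input, and for time windows even when $\epsilon$ is fixed. If the dependencies contain a cycle, it is $\mathcal{NP}$-hard to distinguish failure probability $\epsilon$ from $1-\epsilon$.

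Budgeted uncertainty escapes both obstacles. For every dependency structure and every budget $\Gamma$, labels with $O(\delta^{-2})$ entries per resource yield a path that costs at most the robust optimum and withstands $\Gamma$ deviations scaled by $1-\delta$. The running time is polynomial for fixed $\delta$.

**Keywords:** Constrained shortest path, Budgeted uncertainty, Probabilistic constraints, Approximation scheme, Dynamic programming.

## 1 Introduction

Consider an acyclic directed graph $G=(N,A)$ with $n$ nodes, an origin $o$, a destination $d$, and nonnegative arc costs $\kappa$. A path carries $s$ resources. Their interaction is described by a fixed directed graph $H$ on $\{1,\dots,s\}$, the *dependency graph*, which has a loop at every resource. We call the arcs of $H$ *links*. Each $a\in A$ has an integer weight $r_a(q,q')$, of either sign, for every link $(q,q')$. Along a path $p=(a_1,\dots,a_\ell)$, the resources evolve by

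$$t_0(q)=0,\qquad t_j(q')=\max_{(q,q')\in H}\big(t_{j-1}(q)+r_{a_j}(q,q')\big).\tag{1}$$

Given an integer $W$, the path is feasible if

$$w(p,r):=\max_q t_\ell(q)\le W.\tag{2}$$

We denote by $CSP(H)$ the problem of finding a cheapest feasible path from $o$ to $d$. Updates of this form are common in vehicle routing [14]. They express capacities, time windows, simultaneous pickup and delivery, and synchronization between vehicles (see Section 2). We say that $H$ has *feedback* if it contains a directed cycle other than a loop.

We study two uncertain versions of the problem. In both, $B\ge1$ bounds the absolute values of $W$, the weights and the deviations.

**Budgeted uncertainty.** Each arc has integer nominal weights $\bar r_a$ and integer deviations $\hat r_a\ge0$. Following Bertsimas and Sim [5, 6], at most $\Gamma\in\mathbb Z_+$ arcs deviate. For $\beta\ge0$, let $V_\beta(p)$ be the maximum of $w(p,r)$ when at most $\Gamma$ arcs have weights $\bar r_a+\beta\hat r_a$ and the others have weights $\bar r_a$. Problem $\mathcal U^\Gamma$-$CSP(H)$ imposes $V_1(p)\le W$.

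**Probabilistic uncertainty.** The vectors $\tilde r_a$ are independent and random. Each is given by a finite list of values with rational probabilities, and its entries may depend on one another. The *risk* of $p$ is $R(p)=\Pr(w(p,\tilde r)>W)$. Problem $\mathcal P$-$CSP(H)$ imposes $R(p)\le\epsilon$ for a given $\epsilon\in(0,1)$.

Our starting point is the work of Pessoa, Di Puglia Pugliese, Guerriero and Poss [21]. They showed that, under budgeted uncertainty, a capacity constraint can be handled in pseudo-polynomial time, whereas time windows make the problem strongly $\mathcal{NP}$-hard. Their algorithm stores $\Gamma+1$ arrival times per label and is exponential in $\Gamma$. Recursions of the same size are used in robust vehicle routing [1, 19]. In [21], the budget serves as a more tractable substitute for probabilistic constraints. This raises two questions. Which interactions between resources can still be handled under uncertainty? Is the substitute really easier than the constraint that it replaces?

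The closest approximation results concern more restricted constraints. For one probabilistic capacity constraint, the schemes of [7, 17] accept arbitrary independent distributions but enlarge the capacity. De [9] keeps the knapsack capacity exact for Bernoulli, common-support and hypercontractive sizes, with an additive error in the risk. For routes that must meet all their time windows with a given probability, Errico et al. [10] give an exact method without an efficient worst-case bound. On the budgeted side, Goldberg, Hermelin and Shabtay [12] give an approximation scheme for the makespan of a two-machine flow shop.

**Contributions and structure of the paper.** We answer both questions for every fixed $H$. Let $\delta\in(0,1]$.

1. If $H$ has no feedback, we find a path of risk at most $(1+\delta)\epsilon$ whose cost is at most the optimum of $\mathcal P$-$CSP(H)$. The running time is $(nB)^{\mathrm{poly}(1/\delta,\,\log(n/\epsilon))}$, up to a polynomial in the input length (Theorem 5).
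2. If $H$ has feedback, distinguishing minimum risk at most $\epsilon$ from minimum risk at least $1-\epsilon$ is strongly $\mathcal{NP}$-hard for every fixed $\epsilon<1/2$ (Theorem 1).
3. Under the Exponential Time Hypothesis (ETH), the running time in item 1 cannot be made polynomial when $\epsilon$ is part of the input. For time windows, this holds with fixed $\epsilon$ (Theorem 2).
4. For every $H$ and $\Gamma$, we find a path with $V_{1-\delta}(p)\le W$ whose cost is at most the optimum of $\mathcal U^\Gamma$-$CSP(H)$. The running time is $(nB/\delta)^{O(s/\delta^2)}$, up to a polynomial in the input length (Theorem 4).

| Dependency graph | Budgeted, exact | Budgeted, approximate | Probabilistic, approximate |
|---|---|---|---|
| Loops only | polynomial [3, 5, 21] | polynomial | quasi-polynomial |
| Other links, no feedback | $\mathcal{NP}$-hard [21] | polynomial | quasi-polynomial |
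| Feedback | $\mathcal{NP}$-hard [21] | polynomial | $\mathcal{NP}$-hard |

Table 1: The classification, for unary data and fixed $\delta$.

The main tool for item 1 is a rounding theorem that does not involve paths (Theorem 3). It replaces independent random vectors of fixed dimension by vectors with polylogarithmically many values. It nearly preserves the probability that one of polynomially many sums exceeds its limit, and it needs no moment or smoothness assumption. Its proof builds on ideas of Kane [15] and of O'Donnell, Servedio and Tan [20]. Item 4 replaces the budget by a small randomized counter, in the spirit of Morris [18]. One half of its analysis uses a theorem of Alaei [2].

Section 2 relates the model to classical constraints and to probabilistic guarantees. Section 3 contains the hardness results, Section 4 the rounding theorem, and Section 5 the algorithms. Section 6 concludes, and Appendix A proves an anti-concentration bound.

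## 2 Resources and uncertainty

### 2.1 Dependency graphs

A *chain* of $p=(a_1,\dots,a_\ell)$ is a walk $(q_0,\dots,q_\ell)$ in $H$. Its weight is $\sum_j r_{a_j}(q_{j-1},q_j)$. By (1), $w(p,r)$ is the largest weight of a chain.

We *close* a link on an arc by giving it a weight so negative that no chain using it can exceed $W$. The weight $-2(n+1)B$ suffices. In our constructions, unspecified links are closed.

A capacity constraint is the case $s=1$. Time windows $[\underline b_j,\overline b_j]$, with departure at time zero, use three resources: the constant zero, the time, and the largest lateness so far. An arc $a$ with travel time $x$ and head $j$ has weights

$$r_a(1,1)=r_a(3,3)=0,\quad r_a(1,2)=\underline b_j,\quad r_a(2,2)=x,\quad r_a(2,3)=x-\overline b_j.\tag{3}$$

We append a final arc on which only $(3,3)$ is open, with weight zero, and take $W=0$. This graph $H$ has no feedback. Neither does simultaneous pickup and delivery, where the peak load depends on the collected load, nor a convoy in which each vehicle waits for the one ahead. A truck and a drone that wait for each other create feedback.

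The exact complexity of the budgeted problem follows from known results.

**Proposition 1.** *If $H$ has only loops, $\mathcal U^\Gamma$-$CSP(H)$ is solvable in pseudo-polynomial time. Otherwise, it is $\mathcal{NP}$-hard in the strong sense.*

*Proof.* In the first case there are $s$ linear robust constraints. Enumerating one dual threshold for each, as in [3, 5], gives $(|A|+1)^s$ deterministic problems, each solvable by dynamic programming.

In the second case, $H$ contains two loops joined by a link. Resources 2 and 3 in (3) then express deadlines. Deciding whether an acyclic graph has a path meeting its deadlines under $\Gamma$ deviations is strongly $\mathcal{NP}$-complete [21, Theorem 4]. $\square$

### 2.2 Probabilistic guarantee

The guarantees used in [6, 21] concern weights $\bar r_a+\xi_a\hat r_a$, where the $\xi_a$ are independent and symmetric on $[-1,1]$ but otherwise unknown. Let $\overline R(p)$ be the supremum of the risk over these distributions. Let $R_\pm(p)$ be the risk when the $\xi_a$ are uniform signs. The classical argument for the contraction principle [16] relates the two.

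**Lemma 1.** *Every path satisfies $R_\pm(p)\le\overline R(p)\le2R_\pm(p)$.*

*Proof.* The first inequality is immediate. For the second, write $\xi_a=|\xi_a|\sigma_a$ with independent uniform signs $\sigma_a$. Condition on the magnitudes and sort the arcs by decreasing magnitude. Let $\sigma^j$ keep the first $j$ signs and be zero elsewhere. Then $\xi$ is a convex combination of $\sigma^0,\dots,\sigma^\ell$.

Chain weights are affine in $\xi$. Hence, if $\xi$ violates (2), so does some $\sigma^j$. Reveal the signs up to the first such $j$ and choose a violated chain. The remaining signs add a symmetric variable to its weight, so $\sigma$ violates (2) with conditional probability at least $1/2$. $\square$

## 3 Complexity of $\mathcal P$-$CSP(H)$

Both hardness results start from the following problem.

CLIQUE

**Input:** A simple graph on $\{1,\dots,\nu\}$ with at least one edge, and an integer $2\le k\le\nu$.

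**Question:** Are there $k$ pairwise adjacent vertices?

We build a gadget with vertex and edge selection stages, a pattern familiar from [11]. Set

$$C=8k+1,\qquad \Delta=2\nu+1,\qquad T=3C\Delta+\nu .$$

Each arc is a *writing* or a *reading* arc. It has a *band* $i\in\{1,\dots,4k\}$ and a *value* in $\{0,\dots,\nu\}$. Its *level* is $C+i$ if it writes and $2C-i$ if it reads. Its *size* is $\Delta$ times its level, plus its value.

For $\alpha\in\{1,\dots,k\}$, to *write $v$ for $\alpha$* is to traverse four writing arcs in bands $4\alpha-3,\dots,4\alpha$, with values $(v,\nu-v,\nu-v,v)$. To *read $v$ for $\alpha$* is to traverse four reading arcs in these bands, with values $(\nu-v,v,v,\nu-v)$.

The gadget is a series of stages, each consisting of parallel paths.

- For each $\alpha$, one stage chooses a vertex and writes it for $\alpha$.
- For each $\alpha<\alpha'$, one stage chooses an ordered pair $(v,v')$ of adjacent vertices, reads $v$ for $\alpha$, and reads $v'$ for $\alpha'$.

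Every path through the gadget has $\ell=4k^2$ arcs: one writing arc and $k-1$ reading arcs per band. A *conflict* is a writing arc and a reading arc of the path that share a band and whose values sum to more than $\nu$. A set of arcs of the path is *heavy* if its total size exceeds $T$.

**Lemma 2.**

1. *A path without conflicts exists if and only if there is a $k$-clique.*
2. *No single arc is heavy. A pair is heavy exactly when its total level exceeds $3C$ or it is a conflict. Conflicts have total level $3C$, and every triple has total level above $3C$.*
3. *The sum of (total size $-\,T$) over the pairs of total level above $3C$ is the same number $\Sigma$ for all paths.*

*Proof.* Writing $v$ and reading $v'$ for the same index gives the sums $\nu\pm(v-v')$. There is no conflict exactly when $v=v'$. This proves item 1.

All levels lie between $C+1$ and $2C-1$. Two writing arcs have total level at most $3C-1$, and two reading arcs have total level at least $3C+1$. A writing arc in band $i$ and a reading arc in band $j$ have total level $3C+i-j$. Since two values sum to less than $\Delta$, item 2 follows.

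For item 3, the levels do not depend on the path, so only the values matter. A writing arc in band $i$ belongs to $(k-1)(i-1)$ pairs of total level above $3C$. A reading arc in band $i$ belongs to $(4k-i)+4k(k-1)-1$ such pairs. Both counts are affine in $i$. The vertex $v$ enters four consecutive bands with signs $\pm(1,-1,-1,1)$, so it cancels. $\square$

In both reductions, each gadget arc independently consumes its size with some probability, and zero otherwise. We call it *active* in the first case, and write $S$ for the total consumption of a path through the gadget.

**Theorem 1.** *Suppose that $H$ has feedback, and fix $\epsilon\in(0,1/2)$. It is $\mathcal{NP}$-hard in the strong sense to distinguish instances with a path of risk at most $\epsilon$ from instances in which every path has risk at least $1-\epsilon$.*

*Proof.* Let $U=\ell T$, so that $S\le U$. Activate each arc with probability $\pi=1/(8\ell^3U)$. A given pair is exactly the set of active arcs with probability $\chi=\pi^2(1-\pi)^{\ell-2}\ge\pi^2/2$. Outcomes with three or more active arcs contribute at most $\ell^3\pi^3U\le\chi/4$ to $\mathbb E(S-T)^+$. By Lemma 2,

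$$\mathbb E(S-T)^+\ \begin{cases}\le\chi(\Sigma+1/4)&\text{if the path has no conflict,}\\ \ge\chi(\Sigma+1)&\text{otherwise.}\end{cases}\tag{4}$$

Feedback lets us add independent copies of $\max(S,T)$. Let $q_1,\dots,q_L,q_1$ be a simple cycle of $H$ with $L\ge2$. A *block* has three parts.

- On its first arc, link $(q_1,q_1)$ has weight $T$ and link $(q_1,q_2)$ has weight zero.
- On each arc of a copy of the gadget, $(q_1,q_1)$ has weight zero and $(q_2,q_2)$ carries the random consumption.
- On the $j$-th of $L-1$ final arcs, $(q_1,q_1)$ and $(q_{j+1},q_{j+2})$ have weight zero, where $q_{L+1}=q_1$.

Exactly two open chains cross a block. Both start and end at $q_1$, and their weights are $T$ and $S$.

Place $m$ blocks in series and set $W=mT+\lfloor m\chi(\Sigma+5/8)\rfloor$. A path fails exactly when

$$\sum_{i=1}^m(S_i-T)^+>m\chi(\Sigma+5/8).$$

If a clique exists, some path has no conflict in any block. Otherwise, every path has a conflict in every block. By (4) and Hoeffding's inequality, the probability of failure in the first case, and of success in the second, is at most $\exp(-2m(3\chi/8)^2/U^2)$. A polynomial value of $m$ makes this at most $\epsilon$. All weights, and $1/\pi$, are polynomially bounded. $\square$

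For the next result, $|I|$ denotes the length of an instance when all numbers, including numerators and denominators, are written in unary. We use the fact that ETH excludes $2^{o(n_0)}$-time algorithms for 3-colouring graphs with $n_0$ vertices [13].

**Theorem 2.** *Assume ETH and fix an integer $c\ge3$. Neither of the following distinctions can be made in time $|I|^{o(\log|I|/\log\log|I|)}$:*

1. *for any fixed $H$, with $\epsilon$ in the input, minimum risk at most $\epsilon$ versus at least $c\epsilon$;*
2. *for time windows with nonnegative travel times, minimum risk at most $1/c$ versus at least $1-1/c$.*

*Proof.* Let $\lambda=c^2\ell^3$, and activate each arc of level $h$ with probability $\lambda^{-h}$. A path with a conflict has $\Pr(S>T)\ge\lambda^{-3C}$. On a path without conflicts, $S>T$ requires an active pair or triple of total level at least $3C+1$. Hence such a path satisfies

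$$\Pr(S>T)\le\ell^3\lambda^{-3C-1}=\lambda^{-3C}/c^2 .$$

For item 1, put the consumptions on one loop of $H$, and take $W=T$ and $\epsilon=\lambda^{-3C}/c^2$.

For item 2, use the consumptions as travel times in a series of $c\lambda^{3C}$ gadgets. The inner nodes of copy $i$ have window $[(i-1)T,iT]$, and its last node has window $[iT,iT]$. A path succeeds exactly when each copy takes time at most $T$. The minimum risk is at most $1/c$ if a clique exists, and at least $1-e^{-c}\ge1-1/c$ otherwise.

Now take a 3-colouring instance with $n_0$ vertices and split them evenly into $k=\lceil\sqrt{n_0/\log n_0}\rceil$ groups. Form a graph whose vertices are the proper colourings of the groups, joining compatible colourings of different groups. It has $\nu\le k3^{\lceil n_0/k\rceil}$ vertices, and it has a $k$-clique exactly when the original graph is 3-colourable. In both constructions,

$$\log|I|=\Theta(\log\nu+k\log k)=\Theta\big(\sqrt{n_0\log n_0}\big).$$

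The stated running time would therefore be $2^{o(n_0)}$. $\square$

## 4 Rounding independent random vectors

The algorithm of Section 5.3 describes each subpath by a distribution with few values. Many subpaths are replaced at once, so adding up their individual errors would lose too much. This section bounds their combined effect.

### 4.1 Grids

Let $Z$ be a random vector with finite support in $\mathbb Z^D$. A *grid* specifies, for each coordinate $Y$ of $Z$, a finite set of integers containing the smallest value, the largest value and a designated median of $Y$. A *gap* is an open interval $I=(l,u)$ between consecutive grid points. A *half-line event* has the form $\{Y'\le x\}$ or $\{Y'\ge x\}$ for some coordinate $Y'$.

The grid is *$\eta$-fine* if

$$\Pr(\{Y\in I\}\cap E)\le\eta\Pr(E)\tag{5}$$

for every gap $I$ of every coordinate $Y$ and every half-line event $E$. The event $E$ may concern a coordinate other than $Y$.

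The *rounding* $Z^*$ leaves unchanged the coordinates that lie on the grid. It moves a coordinate $Y\in(l,u)$ to $l$ or $u$ so that its conditional mean is $Y$. Different coordinates use independent coins.

**Lemma 3.** *Suppose that every half-line event of positive probability has probability at least $\omega$. Then an $\eta$-fine grid with $O(D\eta^{-1}\log(2/\omega))$ points per coordinate can be computed from the distribution of $Z$ in time polynomial in its description and $1/\eta$.*

*Proof.* For each coordinate, direction and range $(2^{-i-1},2^{-i}]$, select the largest half-line event whose probability lies in that range, if there is one. This selects $O(D\log(2/\omega))$ events. Every half-line event $E$ of positive probability is contained in a selected event $E'$ with $\Pr(E')\le2\Pr(E)$.

For each selected $E'$ and each coordinate, insert at most $2/\eta$ conditional quantiles, so that every gap has probability at most $\eta/2$ given $E'$. Then (5) holds. $\square$

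We record some consequences of (5) for $\eta\le1/4$. Taking $E=\{Y\ge l+1\}$ and $E=\{Y\le u-1\}$ gives

$$\Pr(Y\in I)\le2\eta\min\{\Pr(Y\ge u),\Pr(Y\le l)\}.\tag{6}$$

Translate the designated median to zero, and put $g_y(x)=\min(x^2/y^2,1)$ for $y>0$. Apply the first bound of (6) to the gaps above zero and the second to those below zero. The sums telescope, and we obtain

$$\sum_{I=(l,u)}\Pr(Y\in I)\,|g_y(u)-g_y(l)|\le2\eta\,\mathbb E g_y(Y).\tag{7}$$

Since $g_y$ is monotone on each gap, it follows that

$$\tfrac12\,\mathbb E g_y(Y)\le\mathbb E g_y(Y^*)\le2\,\mathbb E g_y(Y).\tag{8}$$

Finally, for a grid point $x$, the inequality $Y\ge x$ implies $Y^*\ge x$, and likewise for $\le$. In particular, zero remains a median of $Y^*$.

### 4.2 The rounding theorem

Let $Z_1,\dots,Z_m$ be independent random vectors with finite supports in $\mathbb Z^D$. Consider $J\ge1$ constraints. Constraint $c$ selects one coordinate $Y_{c,k}$ of each $Z_k$ and requires $\sum_kY_{c,k}\le W_c$, where $W_c$ is an integer. Let $R$ be the probability that some constraint is violated. Let $R^*$ be this probability after all vectors are rounded independently. We compare probabilities with the metric

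$$\operatorname{dist}_\zeta(x,x')=|\ln(x+\zeta)-\ln(x'+\zeta)|.$$

**Theorem 3.** *Let $\theta,\zeta\in(0,1]$ and $\Lambda\ge\ln(36mJ/(\theta\zeta))$. If all grids are $\eta$-fine with*

$$\eta\le2^{-30}\theta^3/(D\Lambda^3),$$

*then $\operatorname{dist}_\zeta(R,R^*)\le3\theta$.*

The proof replaces the indicator of failure by a soft maximum, as is done in Gaussian approximation [8]. Each constraint is smoothed at its own scale $y_c$. We treat separately the values that are large and small relative to that scale, an idea related to the head and tail decompositions of [9, 20].

Put $M=2^{20}\Lambda^3/\theta^2$. The first lemma, proved in Appendix A, will show that the smoothing changes little.

**Lemma 4.** *For $c=1,\dots,J$, let $S_c$ be a constant plus $\sum_kX_{c,k}$, where $X_{c,k}$ is a function of $Z_k$ with median zero. Let $y_c>0$, $\theta\in(0,1]$ and $\Lambda\ge\ln(36J/\theta)$. Suppose that every $c$ satisfies*

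$$\Pr(|S_c|\le\Lambda y_c)=0\qquad\text{or}\qquad\sum_k\mathbb E g_{y_c}(X_{c,k})\ge M/2 .$$

*Then $P_\pm=\Pr(S_c>\pm\Lambda y_c\text{ for some }c)$ satisfy $P_-\le(1+\theta)P_++33Je^{-\Lambda}$.*

The second lemma bounds the effect of rounding a single vector $Z$. Suppose that its grid is $\eta$-fine, with $\eta\le1/4$, and that its designated medians are zero. For each $c$, fix a coordinate, written $z_c$, and numbers $\lambda_c,y_c>0$. Define

$$\lambda_c(x)=\lambda_ce^{x/y_c},\qquad v_c=\mathbb E g_{y_c}(Z_c),\qquad \Phi(z)=\frac1{1+\sum_c\lambda_c(z_c)},$$

$$\Psi(z)=\Phi(z)\sum_c\lambda_c(z_c)\big(v_c+\mathbf 1\{z_c>y_c\}\big).$$

Let $Z^t$ equal $Z^*$ with probability $t$ and $Z$ otherwise, using an independent coin.

**Lemma 5.** *For every $t\in[0,1]$, $\ |\mathbb E\Phi(Z^*)-\mathbb E\Phi(Z)|\le200D\eta\,\mathbb E\Psi(Z^t)$.*

*Proof.* Set

$$a_0=1+\sum_c\lambda_c,\qquad a_*=\max\Big(1,\frac{a_0}{2e}\Big),\qquad \bar v=\frac1{a_0}\sum_c\lambda_cv_c,\qquad F(z)=\sum_{c:\,z_c>y_c}\lambda_c(z_c).$$

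We first bound $\Psi$ from below. Since $1/\Phi(z)\le ea_0+F(z)$,

$$\Psi(z)\ge\frac{\sum_c\lambda_cv_c\mathbf 1\{z_c\ge0\}+F(z)}{ea_0+F(z)}.$$

This ratio is at most one, so deleting $F(z)$ from its numerator and denominator cannot increase it. Also, $\Pr(Z^t_c\ge0)\ge1/2$ and $ea_0\le15a_*$. Therefore

$$\bar v\le2e\,\mathbb E\Psi(Z^t),\qquad \min(F(z)/a_*,1)\le16\Psi(z).\tag{9}$$

Let $\underline Z$ be $Z$ rounded down to the grid. Call $Z$ *bad* if

$$\sum_c\lambda_c\mathbf 1\{\underline Z_c<-y_c\}>a_0/2.$$

Each $\{\underline Z_c<-y_c\}$ is a half-line event, and by (6) its probability is at most $2v_c$. Markov's inequality and (5) give, for every gap $I$ of every coordinate $Y$,

$$\Pr(Y\in I\text{ and }Z\text{ is bad})\le4\eta\bar v.\tag{10}$$

If $Z$ is not bad, then $\sum_c\lambda_c(\underline Z_c)\ge(a_0/2-1)/e$, and hence

$$1+\sum_c\lambda_c(\underline Z_c)\ge a_*.\tag{11}$$

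We round the coordinates one after another. Consider the step for coordinate $Y$. Condition on $Z$ and on the earlier coins, and suppose that $Y\in I=(l,u)$. The sums below range over the indices $c$ that use $Y$.

*Bad outcomes.* Let $f(x)=\sum_c\lambda_c(x)$. The change in $\Phi$ is at most

$$\frac1{1+f(l)}-\frac1{1+f(u)}.$$

These bounds add up to at most one over all gaps. By (10), bad outcomes contribute at most $4\eta\bar v$.

Assume from now on that $Z$ is not bad. Call $c$ *near* if $I\subseteq[-y_c,y_c]$, and *far* otherwise. We replace $Y$ by $Y^*$ first in the near terms and then in the far terms. By (11), the denominator of $\Phi$ remains at least $a_*$ throughout. Its square is therefore at least $a_0/(2e)$.

*Near terms.* We are changing the argument of $1/(a+f_1(x))$, where $f_1$ is the sum of the near terms and $a\ge1$ is fixed. The Cauchy–Schwarz inequality gives $(f_1')^2\le f_1f_1''$. On $[l,u]$, the second derivative of our function thus has absolute value at most

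$$\frac{f_1''}{(a+f_1)^2}\le\frac{2e^2}{a_0}\sum_{c\text{ near}}\frac{\lambda_c}{y_c^2}.$$

The rounding error has mean zero and variance at most $(u-l)^2/4$. By Taylor's formula, the expected change is at most $(u-l)^2/8$ times this bound in absolute value. For near $c$, we have $(u-l)^2/y_c^2\le|g_{y_c}(u)-g_{y_c}(l)|$. Summing over gaps with (7), the contribution is at most $(e^2/2)\eta\bar v\le4\eta\bar v$.

*Far terms, $u\le0$.* The change is at most

$$\frac{2e}{a_0}\sum_{c\text{ far}}\big(\lambda_c(u)-\lambda_c(l)\big).$$

A far index has $l<-y_c$, so $\Pr(Y\in I)\le2\eta v_c$ by (6). For each $c$, the differences add up to at most $\lambda_c$. The contribution is at most $4e\eta\bar v\le11\eta\bar v$.

*Far terms, $l\ge0$.* Define the nondecreasing functions

$$f_2(x)=\sum_{c:\,y_c<x}\lambda_c(x),\qquad \phi(x)=\int_0^x\frac{dx'}{\max(a_*,x')^2}\le2\min(x/a_*,1).$$

The sum of the far terms stays in $[f_2(l),f_2(u)]$. The denominator of $\Phi$ is at least this sum and at least $a_*$. The change is therefore at most $\phi(f_2(u))-\phi(f_2(l))$. By (6), $\Pr(Y\in I)\le2\eta\Pr(Y^t\ge u)$. Telescoping and (9) bound the contribution by

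$$2\eta\,\mathbb E\phi(f_2(Y^t))\le2\eta\,\mathbb E\phi(F(Z^t))\le64\eta\,\mathbb E\Psi(Z^t).$$

One coordinate thus contributes at most $19\eta\bar v+64\eta\,\mathbb E\Psi(Z^t)$. By (9), this is at most $200\eta\,\mathbb E\Psi(Z^t)$. Summing over the $D$ coordinates completes the proof. $\square$

*Proof of Theorem 3.* Let $X_{c,k}$ be $Y_{c,k}$ minus its designated median, and set

$$S_c=\sum_kY_{c,k}-W_c-\tfrac12 .$$

Constraint $c$ is violated exactly when $S_c>0$. Moreover, $|S_c|\ge1/2$ both before and after rounding.

*Choice of scales.* The function $y\mapsto\sum_k\mathbb E g_y(X_{c,k})$ is continuous and tends to zero as $y\to\infty$. If it is at most $M$ at $y=1/(4\Lambda)$, let $y_c=1/(4\Lambda)$. Otherwise, choose $y_c$ so that it equals $M$. In both cases, the numbers $v_{c,k}=\mathbb E g_{y_c}(X_{c,k})$ satisfy $\sum_kv_{c,k}\le M$. By (8), Lemma 4 applies to both the original and the rounded vectors.

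For the independent vectors $Z_1^t,\dots,Z_m^t$, define

$$\Omega=\sum_ce^{S_c/y_c},\qquad \rho(t)=\mathbb E\frac{\Omega}{1+\Omega}.$$

*The endpoints.* The fraction $\Omega/(1+\Omega)$ is at least $1-e^{-\Lambda}$ if some $S_c>\Lambda y_c$. It is at most $Je^{-\Lambda}$ if all $S_c\le-\Lambda y_c$. By Lemma 4, both $R$ and $\rho(0)$ lie between

$$P_+-e^{-\Lambda}\qquad\text{and}\qquad(1+\theta)P_++34Je^{-\Lambda}.$$

Each is therefore at most $1+\theta$ times the other, plus $36Je^{-\Lambda}\le\theta\zeta$. This gives $\operatorname{dist}_\zeta(R,\rho(0))\le\theta$. The same argument gives $\operatorname{dist}_\zeta(R^*,\rho(1))\le\theta$.

*The interpolation.* The law of each $Z_k^t$ is affine in $t$. Hence $\rho'(t)$ is the sum over $k$ of the expected effect of replacing $Z_k$ by $Z_k^*$. Condition on the other vectors and apply Lemma 5, where $\lambda_c$ is the value of $e^{S_c/y_c}$ when $X_{c,k}=0$. Summing over $k$ yields

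$$|\rho'(t)|\le200D\eta\ \mathbb E\left[\sum_c\frac{e^{S_c/y_c}}{1+\Omega}\sum_k\big(v_{c,k}+\mathbf 1\{X^t_{c,k}>y_c\}\big)\right].$$

For fixed $c$, the indicators are independent, and their sum has mean at most $2M$ by (8). By Chernoff's bound, it exceeds $4M$ with probability at most $e^{-2M/3}\le e^{-\Lambda}$. Thus all inner sums are at most $5M$, except with probability $Je^{-\Lambda}$. They are always at most $2m$. Since $1000D\eta M\le\theta$, we conclude that

$$|\rho'(t)|\le200D\eta\big(5M\rho(t)+2mJe^{-\Lambda}\big)\le\theta(\rho(t)+\zeta).$$

Integration gives $\operatorname{dist}_\zeta(\rho(0),\rho(1))\le\theta$, and the theorem follows. $\square$

## 5 Labeling algorithms

Both algorithms below return a path whenever the instance is feasible. On an infeasible instance, they either report infeasibility or return a path satisfying the relaxed constraint. The stated running times omit a factor polynomial in the input length.

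### 5.1 Deterministic labels

For a path starting at $o$, the vector $t_j$ in (1) determines the feasibility of every extension. It suffices to keep one cheapest path for each node and vector.

An arbitrary subpath $p$ is described by its *transfer matrix* $Z(p)$, as in the treatment of segments in [14]. Entry $(q,q')$ is the largest weight of a chain of $p$ from $q$ to $q'$. If $p$ is the concatenation of $p_1,\dots,p_m$, then

$$w(p,r)=\max_{q_0,\dots,q_m}\ \sum_{k=1}^mZ(p_k)(q_{k-1},q_k).\tag{12}$$

### 5.2 Robust labels

Fix an integer $k$ and numbers $\pi,\beta\in(0,1]$. A label has entries $\tau^g(q)$ for $g=0,\dots,k$ and every resource $q$. Initially, all entries are zero. Its extension through arc $a$ is

$$\begin{aligned}
\tau'^{\,0}(q')&=\max_{(q,q')\in H}\big[\bar r_a(q,q')+\tau^0(q)\big],\\
\tau'^{\,g}(q')&=\max_{(q,q')\in H}\Big[\bar r_a(q,q')+\max\big\{\tau^g(q),\ \beta\hat r_a(q,q')+(1-\pi)\tau^g(q)+\pi\tau^{g-1}(q)\big\}\Big]
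\end{aligned}\tag{13}$$

for $g\ge1$. Let $\widetilde V(p)=\max_q\tau^k(q)$ at the end of $p$.

With $k=\Gamma$ and $\pi=\beta=1$, this is the recursion of [21] written for several resources, and $\widetilde V=V_1$. Taking $\pi<1$ allows $k$ to be independent of $\Gamma$.

We use the following theorem of Alaei [2]. A player holds $k$ tokens and meets a sequence of boxes. Opening box $i$ requires a token and destroys it with probability $x_i$, where $\sum_ix_i\le k$. Then some randomized strategy opens every box with probability at least $1-1/\sqrt{k+3}$.

**Lemma 6.** *Let $h\ge1$ be an integer with $k=h^2\le\Gamma$. Set $\pi=k/\Gamma$ and $\beta=h/(h+1)$. Then every path satisfies*

$$V_{(h-1)/(h+1)}(p)\le\widetilde V(p)\le V_1(p).$$

*Proof.* Recursion (13) computes the optimal expected gain in the following game. An adversary with $k$ tokens builds a chain backwards, from the last arc to the first. At each arc it chooses a link and gains its nominal weight. If it has a token, it may also *strike*. It then gains $\beta$ times the deviation of the link, after which it loses a token with probability $\pi$.

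For the lower bound, fix a chain and at most $\Gamma$ arcs attaining $V_{(h-1)/(h+1)}(p)$. By Alaei's theorem, the adversary can follow this chain and strike each of these arcs with probability at least $1-1/h$. The bound follows because $\beta(1-1/h)=(h-1)/(h+1)$.

For the upper bound, fix any strategy. Both its chain and its strikes may depend on the earlier coins. For $x\ge0$, let $C_x$ count the strikes whose deviation exceeds $x$. Put $\sigma=\min(C_x,\Gamma)$, and let $L$ be the number of tokens lost in the first $\sigma$ of these strikes. Each strike is chosen before its coin is tossed, so orthogonality of martingale increments gives

$$\mathbb E(\pi\sigma-L)^2=\pi(1-\pi)\,\mathbb E\sigma .$$

The other $C_x-\sigma$ strikes lose $\pi\,\mathbb E(C_x-\sigma)$ tokens in expectation. They occur only when $\sigma=\Gamma$, and in that case at most $k-L=\pi\sigma-L$ tokens remain. The Cauchy–Schwarz and Markov inequalities yield

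$$\pi\,\mathbb E(C_x-\sigma)\le\mathbb E\big[(\pi\sigma-L)\mathbf 1\{\sigma=\Gamma\}\big]\le\sqrt{\pi\,\mathbb E\sigma}\,\sqrt{\frac{\mathbb E\sigma}{\Gamma}}=\frac\pi h\,\mathbb E\sigma .$$

Thus $\beta\,\mathbb EC_x\le\mathbb E\min(C_x,\Gamma)$.

Integrate this inequality over $x\ge0$. The left side becomes the expected gain from strikes. The right side becomes the expected sum of the $\Gamma$ largest struck deviations. In every outcome, that sum plus the nominal weight of the chain is at most $V_1(p)$. $\square$

**Theorem 4.** *For every $H$, $\Gamma$ and $\delta\in(0,1]$, a deterministic algorithm with running time $(nB/\delta)^{O(s/\delta^2)}$ finds a path $p$ with $V_{1-\delta}(p)\le W$ whose cost is at most the optimum of $\mathcal U^\Gamma$-$CSP(H)$.*

*Proof.* Let $h=\lceil2/\delta\rceil$. If $\Gamma<h^2$, use the exact labels, whose entries are integers. Otherwise, use the parameters of Lemma 6, and after each extension round all entries down to multiples of $1/(n(h+1))$.

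Process the nodes in topological order, keeping a cheapest path for each node and label. There are $O(s/\delta^2)$ entries, all in $[-nB,2nB]$, which gives the running time. Return a cheapest path at $d$ whose label has $\max_q\tau^k(q)\le W$. By Lemma 6, every robustly feasible path has such a label. This proves the cost bound.

The extension (13) is monotone and commutes with adding a constant to all entries. The total rounding error is therefore less than $1/(h+1)$. By Lemma 6, the returned path has

$$V_{(h-1)/(h+1)}(p)<W+\frac1{h+1}.$$

The left side is a multiple of $1/(h+1)$, so it is at most $W$. Finally, $(h-1)/(h+1)\ge1-\delta$. $\square$

### 5.3 Probabilistic labels

**Theorem 5.** *Suppose that $H$ has no feedback. For every $\delta\in(0,1]$, a deterministic algorithm finds a path of risk at most $(1+\delta)\epsilon$ whose cost is at most the optimum of $\mathcal P$-$CSP(H)$. Its running time is $(nB)^K$, where, for fixed $H$, the exponent $K$ is polynomial in $1/\delta$ and $\log(n/\epsilon)$.*

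*Proof.* Number the resources so that every link $(q,q')$ has $q\le q'$. Add the missing links of this form as closed links. A transfer matrix is then an integer vector of dimension $D=s(s+1)/2$, with entries of magnitude $O(n^2B)$. Its exact distribution, and hence the risk of a path, can be computed arc by arc over $(nB)^{O(D)}$ states.

Only nondecreasing sequences $q_0,\dots,q_m$ occur in (12). Such a sequence is determined by the multiplicities of its entries, so there are at most $J=(n+1)^s$ of them. This is the essential use of the absence of feedback. Set

$$h=\lceil\log_2n\rceil,\quad \theta=\frac{\delta}{27h},\quad \omega=\frac{\theta\epsilon}{2Dn},\quad \Lambda=\left\lceil\ln\frac{36nJ}{\theta\epsilon}\right\rceil,\quad \eta=\frac{2^{-30}\theta^3}{D\Lambda^3}.$$

*Labels.* The label of a subpath $p$ is computed in three steps.

1. Clip each coordinate $Y$ of $Z(p)$ to $[x^-,x^+]$. Here $x^-$ is the smallest $x$ with $\Pr(Y\le x)\ge\omega$, and $x^+$ is the largest $x$ with $\Pr(Y\ge x)\ge\omega$. This changes the matrix with probability at most $2D\omega$.
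2. Build an $\eta$-fine grid for the clipped matrix by Lemma 3, and compute the distribution of its rounding.
3. If the product grid has $Q$ points, round their probabilities down to multiples of $\omega/Q$.

The label consists of the grid and these numbers. The number of grid points per coordinate is polynomial in $1/\delta$ and $\log(n/\epsilon)$. Since $D$ is fixed, so is $Q$. There are therefore $(nB)^{\mathrm{poly}(1/\delta,\,\log(n/\epsilon))}$ possible labels.

*Simultaneous replacement.* Cut a path $p$ into subpaths, and replace each by a subpath with the same endpoints and label. As $G$ is acyclic, the result is a path $p'$. Within either path, the transfer matrices of the pieces are independent. We claim that

$$\operatorname{dist}_\epsilon(R(p),R(p'))\le9\theta.\tag{14}$$

Apply the three steps to the pieces of both paths, always defining failure through (12).

- Clipping changes each risk by at most $2Dn\omega=\theta\epsilon$, which is a distance of at most $\theta$.
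- Rounding moves each risk by a distance of at most $3\theta$, by Theorem 3 with $\zeta=\epsilon$.
- Rounded matrices with equal labels have total variation distance at most $\omega$. The two resulting risks differ by at most $n\omega\le\theta\epsilon$, which is a distance of at most $\theta$.

The total is $2(\theta+3\theta)+\theta=9\theta$, proving (14).

*Algorithm.* We use the merge-and-reduce pattern that goes back to [4]. Let $\mathcal L_0$ be the set of arcs. For $i=1,\dots,h$, the candidates are the members of $\mathcal L_{i-1}$ and all concatenations of two members. The set $\mathcal L_i$ keeps one cheapest candidate for each pair of endpoints and each label. Labels are always computed from the exact distribution of the candidate.

Return a cheapest path from $o$ to $d$ in $\mathcal L_h$ with risk at most $(1+\delta)\epsilon$. The running time follows from the bound on the number of labels.

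*Correctness.* Start with an optimal path, cut into single arcs. In round $i$, merge consecutive pieces in pairs, leaving at most one unpaired. Replace every resulting piece by its representative in $\mathcal L_i$. The cost does not increase, and (14) applies to the round as a whole.

After $h$ rounds, a single path $p\in\mathcal L_h$ remains. It satisfies

$$R(p)+\epsilon\le2\epsilon\,e^{9\theta h}=2\epsilon\,e^{\delta/3}\le(2+\delta)\epsilon .$$

It therefore passes the final test. $\square$

Together with Theorem 1, applied with $\epsilon=1/4$ and $\delta=1$, this gives the dichotomy.

**Corollary 1.** *Assume that some problem in $\mathcal{NP}$ has no quasi-polynomial algorithm. For unary data, the cost and risk guarantees of Theorem 5 can be achieved in quasi-polynomial time for every fixed $\delta$ if and only if $H$ has no feedback.*

### 5.4 Variable budgets, unknown distributions and cycles

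In the variable budget model [21, 22], a path with $\ell$ arcs faces the budget $\gamma(\ell)$, which we take to be an integer. For each $\ell<n$, run the algorithm of Theorem 4 with $\Gamma=\gamma(\ell)$, adding an arc counter to the labels and accepting only paths with $\ell$ arcs. This extends Theorem 4 to every such function $\gamma$.

One can also work directly with the unknown symmetric distributions of Section 2.2. Apply Theorem 5 to uniform signs with accuracy $\delta/2$, and use Lemma 1.

**Corollary 2.** *If $H$ has no feedback, one can find, within the time bound of Theorem 5, a path $p$ with $\overline R(p)\le(2+\delta)\epsilon$ that costs no more than any path $p'$ with $\overline R(p')\le\epsilon$, whenever such a path exists.*

Thus no choice of budget, fixed or variable, can give a cheaper path while guaranteeing risk at most $\epsilon$ for the whole path.

**Remark 1.** For time windows with nonnegative travel times, Theorems 4 and 5 hold in graphs with cycles. Run the algorithms on $n$ layers of copies of $G$, treating the copies of an arc as separate uncertain arcs. Then delete the cycles of the resulting walk. This increases neither the cost nor any remaining arrival time. The remaining arcs are distinct, so they have the correct joint uncertainty.

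## 6 Concluding remarks

The boundary found in [21] separates resources that do not interact from resources that do. For approximate solutions, the picture is different. Under budgeted uncertainty, every fixed dependency graph admits a pseudo-polynomial scheme that slightly reduces the deviations. Under probabilistic uncertainty with exact resource limits, a quasi-polynomial scheme exists without feedback, and approximation is $\mathcal{NP}$-hard with feedback. In this sense, the budget is easier than the probabilistic constraint that it replaces.

The results are theoretical, and we report no experiments. The exponent in Theorem 5 is a polynomial of high degree in $\log(n/\epsilon)$, whereas Theorem 2 only forces it to be nearly logarithmic. Determining its correct order remains open. Recursion (13), on the other hand, is a small modification of existing robust labels. It is monotone, so the usual componentwise dominance rule remains valid, and it could be tested in pricing algorithms with large budgets.

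## References

[1] A. Agra, M. Christiansen, R. Figueiredo, L. M. Hvattum, M. Poss, and C. Requejo. The robust vehicle routing problem with time windows. *Computers & Operations Research*, 40(3):856–866, 2013.

[2] S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing*, 43(2):930–972, 2014.

[3] E. Álvarez-Miranda, I. Ljubić, and P. Toth. A note on the Bertsimas & Sim algorithm for robust combinatorial optimization problems. *4OR*, 11(4):349–360, 2013.

[4] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1(4):301–358, 1980.

[5] D. Bertsimas and M. Sim. Robust discrete optimization and network flows. *Mathematical Programming*, 98:49–71, 2003.

[6] D. Bertsimas and M. Sim. The price of robustness. *Operations Research*, 52:35–53, 2004.

[7] A. Bhalgat, A. Goel, and S. Khanna. Improved approximation results for stochastic knapsack problems. In *SODA*, 2011.

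[8] V. Chernozhukov, D. Chetverikov, and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics*, 41(6):2786–2819, 2013.

[9] A. De. Boolean function analysis meets stochastic optimization: An approximation scheme for stochastic knapsack. In *SODA*, 2018. arXiv:1712.00918.

[10] F. Errico, G. Desaulniers, M. Gendreau, W. Rei, and L.-M. Rousseau. The vehicle routing problem with hard time windows and stochastic service times. *EURO Journal on Transportation and Logistics*, 7(3):223–251, 2018.

[11] M. R. Fellows, D. Hermelin, F. Rosamond, and S. Vialette. On the parameterized complexity of multiple-interval graph problems. *Theoretical Computer Science*, 410(1):53–61, 2009.

[12] N. Goldberg, D. Hermelin, and D. Shabtay. Robust permutation flowshops under budgeted uncertainty. arXiv:2602.22110, 2026.

[13] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

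[14] S. Irnich. Resource extension functions: Properties, inversion, and generalization to segments. *OR Spectrum*, 30(1):113–148, 2008.

[15] D. M. Kane. The average sensitivity of an intersection of half spaces. In *STOC*, 2014.

[16] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[17] J. Li and W. Yuan. Stochastic combinatorial optimization via Poisson approximation. In *STOC*, 2013. arXiv:1211.1149.

[18] R. Morris. Counting large numbers of events in small registers. *Communications of the ACM*, 21(10):840–842, 1978.

[19] P. Munari, A. Moreno, J. De La Vega, D. Alem, J. Gondzio, and R. Morabito. The robust vehicle routing problem with time windows: Compact formulation and branch-price-and-cut method. *Transportation Science*, 53(4), 2019.

[20] R. O'Donnell, R. A. Servedio, and L.-Y. Tan. Fooling polytopes. In *STOC*, 2019. arXiv:1808.04035.

[21] A. A. Pessoa, L. Di Puglia Pugliese, F. Guerriero, and M. Poss. Robust constrained shortest path problems under budgeted uncertainty. *Networks*, 66(2):98–111, 2015.

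[22] M. Poss. Robust combinatorial optimization with variable budgeted uncertainty. *4OR*, 11(1):75–92, 2013.

## A Proof of Lemma 4

The lemma is a relative-error version, for arbitrary independent variables, of the Littlewood–Offord inequality for polytopes in [20]. The edge count at the end is Kane's argument [15].

We repeatedly use the following form of Chernoff's bound: a sum of independent $[0,1]$-valued variables with mean at least $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$. Call a constraint *spread* if it satisfies the second alternative of the lemma.

**Reduction to a cube.** Take two independent copies of all vectors, marked by superscripts 0 and 1. Put $\Delta_{c,k}=X^1_{c,k}-X^0_{c,k}$. Since zero is a median,

$$\mathbb E g_{y_c}(\Delta_{c,k})\ge\tfrac12\,\mathbb E g_{y_c}(X_{c,k}).$$

Let $b=\lceil2^{11}\Lambda/\theta^2\rceil\le2^{12}\Lambda/\theta^2$. For a spread constraint, $\sum_k\mathbb E g_{y_c}(\Delta_{c,k})\ge M/4\ge64\Lambda^2b$.

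Assign the indices $k$ independently and uniformly to $b$ groups. By Chernoff's bound and $Jb\,e^{-8\Lambda^2}<1$, some assignment satisfies

$$\sum_{k\text{ in group }i}\mathbb E g_{y_c}(\Delta_{c,k})\ge32\Lambda^2\tag{15}$$

for all spread $c$ and all groups $i$. Fix this assignment.

A uniform point $z\in\{0,1\}^b$ selects copy $z_i$ in group $i$. The selected vectors have the original joint distribution. Given the copies, each $S_c$ is an affine function of $z$. Define

$$\mathcal K=\{z:\ S_c(z)\le\Lambda y_c\text{ for all }c\},$$

and let $\partial$ be the number of cube edges leaving $\mathcal K$, divided by $2^b$.

**Lower bound on $\mathbb E\partial$.** Fix a spread $c$ and a group $i$. The sums in this paragraph range over that group. By (15) and Chernoff's bound, $\sum_k\Delta_{c,k}^2\ge16\Lambda^2y_c^2$ with probability at least $2/3$. Given their magnitudes, the $\Delta_{c,k}$ have independent uniform signs. The fourth moment of their sum is then at most three times its squared variance. By the Paley–Zygmund inequality, the sum has absolute value at least half its standard deviation with conditional probability at least $3/16$. Thus $|\sum_k\Delta_{c,k}|\ge2\Lambda y_c$ with probability at least $1/8$.

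Consequently, flipping $z_i$ increases $S_c$ by at least $2\Lambda y_c$ with probability at least $1/16$. These events are independent over $i$. Except with probability $Je^{-b/128}\le Je^{-\Lambda}$, every spread constraint has at least $b/32$ such flips.

With probability $P_--P_+$, the point $z$ lies in $\mathcal K$ and some $S_c(z)$ exceeds $-\Lambda y_c$. This constraint must be spread, and each of its flips above leaves $\mathcal K$. Hence

$$\mathbb E\partial\ge\frac b{32}\big(P_--P_+-Je^{-\Lambda}\big).\tag{16}$$

**Upper bound on $\mathbb E\partial$.** Fix the copies. Partition the complement of $\mathcal K$ into sets $\mathcal A_1,\dots,\mathcal A_J$, according to the first $c$ with $S_c>\Lambda y_c$.

For each $c$, orient every coordinate of the cube so that $S_c$ is nondecreasing in the upward direction. Let $n_c(z)$ be the number of downward edges at $z$ minus the number of upward edges. For uniform $z$, this is a sum of $b$ independent uniform signs.

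Consider $\sum_{z\in\mathcal A_c}n_c(z)$. Edges inside $\mathcal A_c$ cancel. An edge from $\mathcal A_c$ to $\mathcal K$, or to $\mathcal A_{c'}$ with $c'>c$, decreases $S_c$ and contributes $1$. An edge to $\mathcal A_{c'}$ with $c'<c$ contributes at least $-1$. After summing over $c$, every edge between two different sets $\mathcal A_c$ has a nonnegative total contribution. Therefore

$$\partial\le2^{-b}\sum_c\sum_{z\in\mathcal A_c}n_c(z).$$

By Hoeffding's inequality, all $n_c(z)$ are at most $\sqrt{2b\Lambda}$, except on a fraction $Je^{-\Lambda}$ of the cube. They are always at most $b$. Averaging over the copies gives

$$\mathbb E\partial\le\sqrt{2b\Lambda}\,P_++bJe^{-\Lambda}.\tag{17}$$

Since $32\sqrt{2\Lambda/b}\le\theta$, inequalities (16) and (17) yield $P_--P_+\le\theta P_++33Je^{-\Lambda}$. $\square$
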